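# How Many Agents Are Good Enough? Spectra of Multi-Agent Specifications with Quantitative Temporal Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent systems are often scaled by adding copies of an agent. If the system must achieve the best value that each input permits, an additional agent also raises the standard to be met. We ask for which numbers $n$ of copies such a *good-enough* system exists, and call this set the *spectrum* of the specification. We consider $n$ identical agents and one base agent, all fully informed. Their specification is a weighted sum of local LTL[$\mathcal F$] requirements and a shared safety requirement that counts agents up to fixed thresholds.

If the replicated requirement is a recurrence (Büchi) formula, the spectra are exactly the sets decidable in time polynomial in $n$. If it is a Boolean persistence (co-Büchi) formula, they are exactly the sets decidable in time $2^{O(n)}$. For arbitrary local requirements we prove an upper bound of $2^{O(n\log n)}$. Every polynomial-time set already occurs with safety requirements whose shared part only asks that *some* copy act. For these, ordinary realizability is preserved by adding agents, yet a good-enough system may exist precisely when $n$ is prime, and it is undecidable whether one exists for some $n$.

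## 1 Introduction

Many multi-agent systems (MAS), such as vehicle fleets and robot teams, consist largely of interchangeable agents. Their number is a design parameter, and one would like a design that works at one size to carry over to others.

Dewes and Dimitrova (2023; 2025) specify MAS by combining a local requirement for each agent with a shared safety requirement, all in the quantitative logic LTL[$\mathcal F$]. They require *good-enough* satisfaction (Almagor and Kupferman 2020): on every input, the system must match the best value achievable in hindsight. Their 2025 paper scales two benchmarks by adding agents. It also observes that weakening a local requirement can make an optimal system suboptimal. Together, these points suggest a question: *for which numbers of agents does a good-enough system exist?*

In this paper we determine which sets of numbers can be the answer, for two classes of the temporal hierarchy (Manna and Pnueli 1990). We work with weighted sums in which one agent is replicated $n$ times and the shared requirement counts copies up to fixed thresholds. For recurrence requirements, which cover the running example of Dewes and Dimitrova (2025), the possible answers are exactly the sets decidable in time $n^{O(1)}$. For Boolean persistence requirements they are exactly the sets decidable in time $2^{O(n)}$. Passing from "infinitely often" to "eventually always" therefore causes an unconditional exponential jump.

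The general procedure for good-enough synthesis is doubly exponential in the formula (Almagor and Kupferman 2020). For Boolean specifications given by deterministic parity automata with a fixed number of priorities, the 2-token theorem gives a polynomial procedure (Lehtinen and Prakash 2025). The product automaton of $n$ agents, however, has exponential size. Counting the agents in each state (German and Sistla 1992) does not suffice to avoid this, because the counts do not determine how many agents meet a liveness requirement. We recover that number on optimal traces by an exchange argument.

Parameterized synthesis is known to be undecidable in other models (Jacobs and Bloem 2014). Closest to our question are Bérard et al. (2020), who study the winning numbers of processes for first-order specifications and prove undecidability and the absence of cutoffs in some cases. In population control (Bertrand et al. 2019), winning is monotone in the population size. These works concern ordinary winning. Our results are exact characterizations, in the spirit of those for first-order spectra (Jones and Selman 1974). The polynomial-time one holds even for specifications whose ordinary realizability is monotone in $n$.

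**Example 1.1.** At every step, each of $n$ vehicles chooses one of two sites. Simultaneously the environment names a site, and two vehicles must be there. A single vehicle can never meet this requirement, so any behavior is good enough. Two or three vehicles can meet it in hindsight on every input, but they cannot cover both sites, so no system is good enough. Four vehicles can cover both sites. A good-enough system thus exists exactly for $n\in\{1,4,5,6,\dots\}$.

## 2 Preliminaries

**The Specification Language LTL[$\mathcal F$].** This logic extends LTL with a set $\mathcal F$ of functions on $[0,1]$. A formula $\varphi$ assigns a value $[\![\varphi,\sigma]\!]\in[0,1]$ to each trace $\sigma$. The set $\mathit{Vals}(\varphi)$ of its values is finite, and each *level set* $\{\sigma : [\![\varphi,\sigma]\!]\ge v\}$ is $\omega$-regular (Almagor, Boker, and Kupferman 2016). We assume that values are rational and that $\mathcal F$ contains the Boolean connectives and weighted averages.

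A formula is *Boolean* if its values lie in $\{0,1\}$. It is a *safety* formula if its level sets are safety languages. It is a *recurrence* formula if they are recognized by deterministic Büchi automata, and a *persistence* formula if they are recognized by deterministic co-Büchi automata. Safety formulas belong to both classes.

**Good-Enough Realizability.** Let $I$ and $O$ be the input and output propositions, and write traces as pairs $(x,y)\in(2^I)^\omega\times(2^O)^\omega$. A *strategy* $f$ maps $x$ to an output trace $f(x)$ whose letter at position $t$ depends only on $x[0],\dots,x[t-1]$. Let $V$ be a function on traces with finitely many values. A trace $(x,y)$ is *optimal* if $V(x,y)=\max_{y'}V(x,y')$. A strategy is *good enough* if all its traces are optimal.

As in Dewes and Dimitrova (2025), a MAS consists of Moore machines that partition $O$ and observe all inputs and each other's outputs. A formula is *good-enough realizable* if some MAS implements a good-enough strategy for it. This holds whenever any good-enough strategy exists. Indeed, the optimal traces form an $\omega$-regular set, so a finite-state strategy then exists (Büchi and Landweber 1969), and each agent can run a copy of it.

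## 3 Quantitative Temporal Specifications with Replicated Agents

We describe a family of specifications by a template with one replicated agent. The shared requirement refers to the copies by counting them, as in counting temporal logics (Sahin, Nilsson, and Ozay 2020).

**Definition 1 (Template).** A *template* $T$ has inputs $I$, base outputs $O_0$ and replicated outputs $P$. It consists of:

1. a formula $\varphi_0$ over $I\cup O_0$ and a *replicated requirement* $\varphi$ over $I\cup P$;
2. a safety formula $\Psi$ over $I\cup O_0$ and *counting atoms* $\#\chi\ge k$, where $k\ge1$ is a constant and $\chi$ is a Boolean combination of formulas $p$ and $\bigcirc p$ with $p\in P$;
3. polynomials $w_0,w,w_s$ with coefficients in $\mathbb N$, where $w\neq0$.

For $n\ge1$, the system has a base agent with outputs $O_0$ and *copies* $1,\dots,n$, each with its own instance of $P$. Let $\varphi^a$ be $\varphi$ over the outputs of copy $a$. Let $\Psi_n$ be $\Psi$ with $\#\chi\ge k$ read as "at least $k$ copies satisfy $\chi$". The template defines the compositional specification

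$$\Phi_n=\frac{w_0(n)\,\varphi_0+w(n)\sum_{a=1}^n\varphi^a+w_s(n)\,\Psi_n}{w_0(n)+n\,w(n)+w_s(n)}.$$

**Definition 2 (Spectrum).** The *spectrum* of $T$ is
$$\mathrm{Sp}(T)=\{n\ge1:\Phi_n\text{ is good-enough realizable}\}.$$

We write $\exists\chi$ for $\#\chi\ge1$. A template is *existential* if all its counting atoms have this form, and making them true at more positions never lowers the value of $\Psi$. An extra copy then cannot harm the shared requirement. Moreover, if $n$ copies can guarantee value 1, so can $n+1$, since the new copy can imitate an old one.

**Example 3.1.** Example 1.1 is the template with trivial local requirements, unit weights, and
$$\Psi=\square\big((\mathsf{left}\to\#\mathsf{at\_left}\ge2)\wedge(\neg\mathsf{left}\to\#(\neg\mathsf{at\_left})\ge2)\big).$$
The delivery example of Dewes and Dimitrova (2025) is the instance $n=2$ of an existential template with weights $(1,1,3)$. The camera vehicle is the base agent, the only counting atom is $\exists(\neg\mathsf{at\_site}\wedge\bigcirc\mathsf{at\_site})$, and $\varphi$ is a recurrence formula.

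## 4 Good-Enough Spectra

We now state the two characterizations. Throughout, $X$ is a set of positive integers and running times are measured in $n$ itself. The template is fixed, so constants and degrees may depend on it. Full proofs are in the appendices.

**Theorem 1 (Recurrence Spectra).** *The following are equivalent.*

1. *$X$ is decidable in time $n^{O(1)}$.*
2. *$X$ is the spectrum of a template in which $\varphi$ is a recurrence formula.*
3. *$X$ is the spectrum of an existential template in which $\varphi$ is a Boolean safety formula.*

*Proof Sketch.* Clearly (3) implies (2), and (2) implies (1) by Theorem 3 below. For the remaining implication, the environment holds roll calls. Every call must be answered by some copy, and a copy may answer only once per round. A round of $n$ calls can be served in hindsight, so a good-enough system must use *exactly* one copy per call. Thus optimality supplies the exact counting that an existential requirement lacks. The copies then store the counters of an alternating machine. ∎

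**Theorem 2 (Persistence Spectra).** *$X$ is decidable in time $2^{O(n)}$ if and only if it is the spectrum of a template in which $\varphi$ is a Boolean persistence formula. Every such $X$ is also the spectrum of an existential template in which $\varphi$ is the conjunction of a Boolean safety formula and one fairness condition $\square\Diamond\alpha\to\square\Diamond\beta$.*

*Proof Sketch.* The upper bound is in Theorem 3. For the constructions, the environment may abort a round. The liveness requirement lets it punish a system that keeps changing the order in which the copies answer. The copies must therefore line up, although the shared requirement cannot distinguish them. They then form the tape of an alternating linear-space machine. ∎

**Corollary 1.**

1. *Some existential template with a Boolean safety formula $\varphi$ has the set of primes as its spectrum.*
2. *For such templates, it is undecidable whether $\Phi_n$ is good-enough realizable for some $n$, and also whether it is so for all $n$.*
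3. *For every $c>1$, some template with a Boolean persistence formula $\varphi$ has a spectrum that is not decidable in time $O(c^n)$.*

*Proof.* Item 1 is an instance of Theorem 1. For item 2, apply the construction of Theorem 1, which is effective, to $\{n: M\text{ halts within }n\text{ steps}\}$ and to its complement, for a given Turing machine $M$. Item 3 follows from Theorem 2 and the time hierarchy theorem. ∎

## 5 Deciding Good-Enough Realizability

In this section we give the matching decision procedures. They avoid computing the hindsight optimum by comparing the system with two competing systems.

**The Token Game.** In step $t$ of the game $\mathcal G(V)$, Eve chooses an output letter $y^0[t]$. Adam then chooses two output letters $y^1[t],y^2[t]$ and an input letter $x[t]$. Eve wins if
$$V(x,y^0)\ge\max\{V(x,y^1),V(x,y^2)\}.$$

The next proposition is a consequence of the 2-token theorem. It combines strategies as Bagnol and Kuperberg (2018) do, and treats thresholds as Boker and Lehtinen (2022) do.

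**Proposition 1.** *If $V$ has finitely many values and $\omega$-regular level sets, then $V$ has a good-enough strategy if and only if Eve wins $\mathcal G(V)$.*

**Procedure for Recurrence Requirements.** If $\varphi$ is a recurrence formula, there is a deterministic automaton with weighted states $Q$ such that the value $u_a$ of copy $a$ is the largest weight its run $q_a(0),q_a(1),\dots$ visits infinitely often. We fix this automaton in Appendix B.

A *block at time $t$* is a nonempty set of copies of the form $\{a:q_a(t)\in R\}$ with $R\subseteq Q$. A set is *stable* if it is a block at all but finitely many times. The set of all copies is stable, so we can define
$$u_a^*=\max_{C\ni a,\ C\text{ stable}}\ \min_{b\in C}u_b.$$

**Proposition 2.** *On every trace $u_a^*\le u_a$ for all $a$. On optimal traces of $\Phi_n$, equality holds.*

*Proof Sketch.* Two copies that share a state infinitely often can exchange their behaviors back and forth. Both then attain the larger of their values, and the shared requirement is unaffected. ∎

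There are at most $2^{|Q|}$ blocks at any time. The values $u_a^*$ can therefore be tracked with a constant number of bits per copy.

**Theorem 3 (Deciding the Spectrum).** *For every template $T$, the set $\mathrm{Sp}(T)$ is decidable in time*

1. *$n^{O(1)}$ if $\varphi$ is a recurrence formula;*
2. *$2^{O(n)}$ if $\varphi$ is a Boolean persistence formula;*
3. *$2^{O(n\log n)}$ in general.*

*Proof Sketch.* For item 1, replace $u_a$ by $u_a^*$, which preserves the optimal traces. Up to renaming of copies, the token game then has polynomial size and a winning condition independent of $n$. For the other items we use a latest appearance record. In item 2 it needs one entry per copy and trace, and erasing the names leaves $2^{O(n)}$ records. ∎

## 6 Conclusion

We characterized the sets of sizes at which a template has a good-enough system, for recurrence and for Boolean persistence requirements. With recurrence requirements, each size can be checked in polynomial time. Even with safety requirements, however, a good-enough design for $n$ agents may have no counterpart for $n+1$, whatever contract coordinates the agents. For unrestricted local requirements we do not have an exact characterization: their spectra include all sets decidable in time $2^{O(n)}$, and all are decidable in time $2^{O(n\log n)}$.

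## A Proofs from Section 4

This appendix constructs the templates required by Theorems 1 and 2. The upper bounds are proved in Appendix B.

### Sweep Games

A *sweep game* has a finite set $Z$ of control states, with an initial state $z_0$ and a bad state $\bot$. It also has a finite alphabet $\Gamma$, with an initial letter $\gamma_0$, and functions
$$\delta:Z\times\Gamma\to Z\times\Gamma,\qquad \eta:Z\times\{0,1\}^2\to Z.$$

The game is played on $n$ cells, each initially holding $\gamma_0$. In each round the cells are visited in the order $1,\dots,n$, and $\delta$ updates the control state and the visited cell. Then the environment chooses a bit $e$, the system chooses a bit $c$, and the control state $z$ becomes $\eta(z,e,c)$. The system wins if $\bot$ never occurs. This is a finite safety game, so it is determined.

A sweep game is *order-free* if, for each $n$, the occurrence of $\bot$ depends only on the chosen bits, even when every round visits the cells in an arbitrary order.

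**Lemma 1.** *If $X$ is decidable in time $2^{O(n)}$, there is a sweep game that the system wins on $n$ cells exactly when $n\in X$. If $X$ is decidable in time $n^{O(1)}$, the game can be chosen order-free.*

*Proof.* We simulate an alternating machine with binary branching that accepts $\{1^n:n\notin X\}$. The bit $e$ resolves existential choices, the bit $c$ resolves universal choices, and acceptance leads to $\bot$. The environment then wins exactly when the machine accepts.

Every language decidable in time $2^{O(n)}$ is accepted in alternating linear space (Chandra, Kozen, and Stockmeyer 1981). By tape compression, the machine uses only its input cells and endmarkers. The control stores a window of three further cells, initially holding the endmarkers and a blank. With the $n$ cells, these form a cyclic tape on which the head position is marked. By carrying one letter from cell to cell, a round rotates this tape by one position. Whenever the head is in the middle of the window, $\eta$ performs a transition.

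Every polynomial-time language is accepted by a two-way alternating multihead finite automaton (King 1988). On input $1^n$, a head position is a number $p\in\{0,\dots,n+1\}$. We store it in unary across the cells, as in population protocols (Angluin et al. 2006). Each cell has one bit for this head, exactly $\min(p,n)$ of these bits are set, and the control records whether $p=n+1$. A round moves the head by flipping the first suitable bit it meets, or by changing that record. It also detects whether $p=0$. Then $\eta$ selects the next transition. Neither the resulting head positions nor the selected transition depend on the visiting order. ∎

### From Sweep Games to Templates

Fix a sweep game. We describe the requirements as if the outputs of step $t$ were chosen after the input of step $t$. To obtain formulas for Moore machines, put $\bigcirc$ in front of every counting atom and of every output proposition outside such atoms. Variables over finite sets are encoded by propositions so that every valuation denotes an element.

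The input consists of a bit $\mathsf{coin}$ and one of the commands $\mathsf{call},\mathsf{end}_0,\mathsf{end}_1,\mathsf{abort}$. The base agent outputs $z\in Z$ and bits $c$ and $\mathsf{guess}$. Each copy outputs $\mathsf{cell}\in\Gamma$ and bits $\mathsf{ans},\mathsf{done},\mathsf{alarm}$.

The local safety formula $L$ states the following.

- **(L1)** Initially $\mathsf{cell}=\gamma_0$ and $\mathsf{done}$ is false.
- **(L2)** $\mathsf{ans}$ holds only at a call, $\mathsf{alarm}$ holds only at an end command, and both require $\neg\mathsf{done}$.
- **(L3)** After a call, $\mathsf{done}$ takes the previous value of $\mathsf{done}\vee\mathsf{ans}$. After any other command it is false.
- **(L4)** After an abort, $\mathsf{cell}=\gamma_0$. Otherwise $\mathsf{cell}$ changes only after a step with $\mathsf{ans}$.

The shared safety formula $S$ states that initially $z=z_0$, and that the following hold at every step before the first one, if any, that satisfies $\exists\,\mathsf{alarm}$.

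- **(S1)** At a call there is some $\gamma$, with $\delta(z,\gamma)=(z',\gamma')$, such that the next control state is $z'$ and $\exists(\mathsf{ans}\wedge\mathsf{cell}=\gamma\wedge\bigcirc\,\mathsf{cell}=\gamma')$ holds.
- **(S2)** At $\mathsf{end}_e$ the next control state is $\eta(z,e,c)$. At an abort it is $z_0$.
- **(S3)** If $z=\bot$, then $\mathsf{guess}$ equals the next value of $\mathsf{coin}$.

Put $\mathit{skipped}=\mathsf{call}\wedge\bigcirc(\mathsf{abort}\wedge\neg\mathsf{done})$ and $\mathit{last}=\mathsf{ans}\wedge\bigcirc\mathsf{abort}$. We define three templates.

| Template | $\varphi$ | $\Psi$ |
|---|---|---|
| $T_{\rm safe}$ | $L$ | $S$ |
| $T_{\rm fair}$ | $L\wedge(\square\Diamond\mathit{skipped}\to\square\Diamond\mathit{last})$ | $S$ |
| $T_{\rm pers}$ | $L\wedge\Diamond\square(\mathsf{abort}\to\mathsf{done})$ | $S\wedge\square\neg(\#\mathsf{ans}\ge2)$ |

The first two are existential. In the third, $\varphi$ is a Boolean persistence formula. All three have $\varphi_0=\mathsf{true}$ and weights $(w_0,w,w_s)=(0,1,n)$. Thus $\Psi_n$ contributes $1/2$, and each copy satisfying $\varphi$ contributes $1/(2n)$.

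### The Hindsight Optimum

Fix $n$. The end and abort commands divide an input into *rounds*. An input is *regular* if no round has more than $n$ calls and every round closed by an end command has exactly $n$ calls. Any other input has a first irregular step. This is either an end command after fewer than $n$ calls, or the $(n+1)$-st call of a round. In the latter case we call the input *long*.

For $T_{\rm pers}$ and an input $x$ with infinitely many aborts, let $j(x)$ be the limit inferior of the numbers of calls in the aborted rounds. In all other cases let $j(x)=n$. Put
$$m(x)=\begin{cases}\min\{n-1,\,j(x)\}&\text{if $x$ is long,}\\ \min\{n,\,j(x)\}&\text{otherwise.}\end{cases}$$

In the *honest behavior*, the copies form a queue, initially $1,\dots,n$.

- For $i\le n$, the $i$-th call of a round is answered by the $i$-th copy in the queue, and its cell and $z$ are updated by $\delta$. Further calls are unanswered and change nothing.
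- The initial values and the other updates follow (L1), (L3), (L4) and (S2), with $z=z_0$ initially.
- At the first irregular step, the copy at the back of the queue raises an alarm. There are no other alarms.
- In $T_{\rm fair}$, a copy that answers immediately before an abort then moves to the back. In the other templates the queue never changes.

This leaves the bits $c$ and $\mathsf{guess}$ open.

**Lemma 2.** *In each template, the optimal value on input $x$ is $\frac12+\frac{m(x)}{2n}$. The honest behavior attains it whenever it respects (S3).*

*Proof.* Consider first a trace that satisfies $S$ and in which every copy satisfies $L$. Until an alarm occurs, each call is answered by a copy that has not yet answered in that round. After $n$ calls all copies are therefore done, and none can answer another call or raise an alarm in that round. By induction over the rounds:

$(*)$ *On such a trace no alarm occurs before the first irregular step, and the input is not long.*

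Now take any trace satisfying $\Psi_n$. If $x$ is long, at most $n-1$ copies satisfy $\varphi$, by $(*)$. In $T_{\rm pers}$, every copy satisfying $\varphi$ answers in all but finitely many aborted rounds, and no two copies answer the same call. So there are at most $j(x)$ such copies. A trace violating $\Psi_n$ has value at most $1/2$. This proves the upper bound.

An honest trace that respects (S3) satisfies $\Psi_n$. All copies satisfy $L$, except the one that raises the alarm on a long input. In particular, the alarm at a premature end command is allowed, because the copy at the back is not yet done. This settles $T_{\rm safe}$.

In $T_{\rm pers}$, the copies $1,\dots,m(x)$ satisfy $L$ and are done at all but finitely many aborts.

In $T_{\rm fair}$, whenever a copy is skipped, a copy ahead of it moves to the back, so its position in the queue decreases. Its position increases only when it satisfies $\mathit{last}$. Hence every copy satisfies the fairness condition. ∎

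### The Spectra of the Three Templates

**Lemma 3.** *The spectra of $T_{\rm fair}$ and $T_{\rm pers}$ consist of those $n$ for which the system wins the sweep game on $n$ cells. If the game is order-free, the same holds for $T_{\rm safe}$.*

*Proof.* Suppose the system wins on $n$ cells. The honest queue is constant between aborts. Up to the first irregular step, the honest behavior therefore plays the sweep game, restarting at each abort. Choosing $c$ by a winning strategy avoids $\bot$, so (S3) holds vacuously. This behavior uses no future inputs, and it is good enough by Lemma 2.

Now suppose that the environment wins, and assume that $f$ is a good-enough strategy. We first prove three facts about the trace of $f$ on any regular input.

*Fact 1: The trace obeys all rules of $L$ and $S$ and has no alarm.* Every finite prefix of the input extends to a regular input with finitely many aborts. On that extension $f$ attains value 1, by Lemma 2, and raises no alarm, by $(*)$. Each instance of a rule concerns only a finite prefix, so the fact follows.

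*Fact 2: Every call is answered by exactly one copy.* Keep the input up to this call, and continue it regularly so that the current round has $n$ calls. By Fact 1, these calls are answered by $n$ disjoint nonempty sets of copies. Each set is therefore a singleton.

*Fact 3: The state $\bot$ never occurs.* If it did, changing the next coin would affect neither regularity nor the current guess. One of the two coin values would violate (S3), contradicting Fact 1.

By Facts 1 and 2, on regular inputs $f$ plays the sweep game, except that it chooses the visiting order in each round. If the game is order-free, the environment can play full rounds and follow its winning strategy. This reaches $\bot$ and contradicts Fact 3, which settles $T_{\rm safe}$.

For the other two templates, the environment keeps a list of the copies, initially $1,\dots,n$, which changes only at aborts. It plays full rounds and follows its winning strategy, with one exception. If the $i$-th call of a round is answered by a copy $b$ other than the $i$-th in the list, it aborts at once and restarts its strategy. We call $i$ the *index* of this abort. The first $i-1$ copies of the list have already answered, so $b$ stands after position $i$.

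The resulting input $x$ is regular. If it had finitely many aborts, the last play of the sweep game would use one fixed visiting order and reach $\bot$. So there are infinitely many aborts. Let $j$ be the least index that occurs infinitely often. From some point on, all indices are at least $j$.

**Case $T_{\rm fair}$.** The environment never changes its list. Copy $j$ is skipped at every abort of index $j$. Eventually, $\mathit{last}$ holds only for copies $b>j$. So copy $j$ violates $\varphi$, although the optimal value on $x$ is 1.

**Case $T_{\rm pers}$.** At an abort of index $i$, the environment moves $b$ to position $i$ of its list. Once all indices are at least $j$, the first $j-1$ entries are fixed, and the $j$-th entry changes exactly at the aborts of index $j$. At such an abort, the copies that are done are the first $j-1$ entries and the new $j$-th entry. This last copy differs between consecutive aborts of index $j$. Hence at most $j-1$ copies satisfy $\Diamond\square(\mathsf{abort}\to\mathsf{done})$, whereas $m(x)=j$.

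In both cases $f$ misses the optimal value given by Lemma 2, a contradiction. ∎

Lemmas 1 and 3, together with Theorem 3, prove Theorems 1 and 2.

## B Details of the Procedures from Section 5

### Proof of Proposition 1

A nondeterministic parity automaton is *history-deterministic* if its transitions can be chosen, knowing only the letters read so far, so as to give an accepting run on every word of its language. In each round of its *2-token game*, Adam chooses a letter, Eve extends her run by a transition, and Adam extends each of his two runs. Eve wins if her run is accepting or both of his are rejecting. The 2-token theorem states that Eve wins this game if and only if the automaton is history-deterministic (Lehtinen and Prakash 2025).

A good-enough strategy wins $\mathcal G(V)$ by ignoring $y^1$ and $y^2$. Conversely, let $\tau$ be a winning strategy for Eve.

For each value $v$, take a deterministic parity automaton $\mathcal D_v$ for $V\ge v$. Define a nondeterministic automaton $\mathcal N_v$ over $2^I$ as follows. It ignores its first letter while guessing $y[0]$. On each subsequent letter $x[t]$, it feeds $(x[t],y[t])$ to $\mathcal D_v$ and guesses $y[t+1]$. After the first letter, the moves of the 2-token game on $\mathcal N_v$ are
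$$y^0[0],\ y^1[0],\ y^2[0],\ x[0],\ y^0[1],\ \dots,$$
exactly as in $\mathcal G(V)$. So $\tau$ wins this game, and $\mathcal N_v$ is history-deterministic. Fixing the first letter gives a strategy $f_v$ with $V(x,f_v(x))\ge v$ whenever $\max_yV(x,y)\ge v$.

Given strategies $f$ and $g$, play $\tau$ against $y^1=f(x)$ and $y^2=g(x)$. The letter $y^0[t]$ then depends only on $x[0],\dots,x[t-1]$. This defines a strategy that is at least as good as both $f$ and $g$ on every input. Combining the finitely many $f_v$ in this way yields a good-enough strategy. ∎

### Automata Constructions

**The local automaton.** Fix a deterministic automaton $\mathcal A$ over $2^{I\cup P}$, with states $Q$, whose set of infinitely visited states determines the value of $\varphi$. A product of deterministic automata for the level sets has this property.

If $\varphi$ is a recurrence formula, we take Büchi automata as factors. We weight a state by the largest $u\in\mathit{Vals}(\varphi)$ whose factor is in an accepting state, or by $\min\mathit{Vals}(\varphi)$ if there is none. The value of $\varphi$ is then the largest weight seen infinitely often. If $\varphi$ is a Boolean persistence formula, we take a co-Büchi automaton.

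In all cases, we let the state also record the last output letter read. We write $q_a(t)$ for the state of copy $a$ before position $t$.

**The shared automaton.** The *profile* at position $t$ gives, for each $q\in Q$ and $o\in2^P$, the number of copies that have $q_a(t)=q$ and output $o$ at $t$. These numbers are truncated at the largest threshold in $\Psi$. The profile at $t+1$ determines all counting atoms at $t$.

Hence there is a deterministic automaton $\mathcal B$, independent of $n$, that reads inputs, base outputs and profiles, and whose set $J$ of infinitely visited states determines the values of $\varphi_0$ and $\Psi_n$. It runs deterministic automata for these formulas with a delay of one position. Up to normalization, the value of $\Phi_n$ is
$$V=\theta_n(J)+w(n)\sum_{a=1}^n u_a,$$
where $\theta_n(J)$ is the weighted contribution of $\varphi_0$ and $\Psi_n$. We put $\theta_n(J)=0$ for sets $J$ that no run of $\mathcal B$ produces.

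**Symmetry.** We will play the token game on finite arenas that run these automata on all three traces. In the arenas where we use symmetry, renaming the copies within a trace preserves moves, ownership and colors. Positions that differ by such renamings are therefore bisimilar, and identifying them preserves the winner.

### Proof of Proposition 2

The inequality $u_a^*\le u_a$ is immediate.

Consider an optimal trace. Suppose that $u_a>u_b$ and that $q_a(t)=q_b(t)$ for infinitely many $t$. Choose such times $t_0<t_1<\cdots$ so that copy $a$ visits a state of weight $u_a$ in every interval $[t_i,t_{i+1})$. Exchange the outputs of $a$ and $b$ on the intervals with odd $i$.

Both copies read the same inputs and $\mathcal A$ is deterministic, so their runs are exchanged on exactly these intervals. All profiles are unchanged, and hence so is the run of $\mathcal B$. Both copies now have value at least $u_a$. Since $w(n)>0$, this contradicts optimality.

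Thus, from some time on, copies with different values never share a state. The set $\{b:u_b=u_a\}$ is therefore stable, which gives $u_a^*=u_a$. ∎

### Proof of Theorem 3, Item 1

Define $V^*$ like $V$, with $u_a^*$ in place of $u_a$. By Proposition 2, $V^*\le V$, with equality on the optimal traces of $V$. The two functions therefore have the same maximum on each input and the same optimal traces. For fixed $n$, the stability of a set is an $\omega$-regular property, so Proposition 1 applies to $V^*$. It remains to solve $\mathcal G(V^*)$.

**The monitor.** On each trace we run a deterministic monitor with $2^{|Q|}$ registers. The registers hold the current blocks, each exactly once, and the remaining registers are vacant.

At each step, a register keeps its set if that set is still a block. Every other register, including each vacant one, signals a *reset*. The new blocks are placed in the reset registers in order. For this, blocks are compared by the least set $R\subseteq Q$ defining them, under a fixed order on $2^Q$. The registers with finitely many resets eventually hold exactly the stable sets.

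For each register $r$ and each $u\in\mathit{Vals}(\varphi)$, every copy has a mark, which is set when the copy visits a state of weight at least $u$. When all members of register $r$ have this mark, the monitor signals $(r,u)$ and clears this mark for all copies.

Let $E$ be the set of pairs $(r,u)$ that are signaled infinitely often and whose register $r$ is reset finitely often. Then $(r,u)\in E$ if and only if $r$ eventually keeps a stable set all of whose members have value at least $u$.

For a monitor configuration $\kappa$, any set $E'$ of pairs, and any set $J'$ of states of $\mathcal B$, put
$$W(\kappa,E',J')=\theta_n(J')+w(n)\sum_{a=1}^n\max\{u:(r,u)\in E',\ a\text{ is in register }r\text{ in }\kappa\},$$
where $\max\emptyset=0$. For the actual sets $E$ and $J$ of a trace, we have $W(\kappa_t,E,J)=V^*$ at all sufficiently late times $t$.

**The winning condition.** Color each position of the game by the latest signals and the state of $\mathcal B$ on each of the three traces, together with the truth values of all comparisons
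$$W(\kappa^0,E',J')\ge W(\kappa^i,E'',J''),\qquad i\in\{1,2\}.$$
Here $E',J',E'',J''$ range over all possibilities, so the set of colors is independent of $n$.

The colors seen infinitely often determine the actual sets $E$ and $J$ of all three traces. The two comparisons for those sets are eventually constant, and Eve wins exactly when both are eventually true. This is a Muller condition independent of $n$.

**The size of the arena.** The *record* of a copy consists of its state, its register memberships, its marks, and its pending output letter, if any. Records come from a fixed finite set, and neither the updates nor the colors refer to names.

Up to renaming, a position is thus given by the number of copies with each record on each trace, plus a bounded amount of other data. A move is given by the number of copies with each record that choose each output letter, again plus bounded data. So the quotient arena has size $n^{O(1)}$ and can be constructed, with its colors, in polynomial time. Games with a fixed Muller condition are solvable in polynomial time. ∎

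### Proof of Theorem 3, Items 2 and 3

We solve $\mathcal G(V)$ using a latest appearance record (Gurevich and Harrington 1982). For each trace $i\in\{0,1,2\}$ we introduce the following *entries*.

- There is an entry $(i,s)$ for every state $s$ of $\mathcal B$. It is *hit* when $\mathcal B$ is in $s$ on trace $i$.
- For item 2, there is an entry $(i,a)$ for every copy $a$. It is hit when that copy is in a rejecting state.
- For item 3, there is instead an entry $(i,a,q)$ for every copy $a$ and state $q$. It is hit when that copy is in $q$.

There are $O(n)$ entries, and those hit infinitely often determine the winner.

Keep the entries in a list. At each step, let $h$ be the largest list position of a hit entry. Move the hit entries to the front, preserving their relative order. Assign priority $2h$ if Eve would win were the first $h$ entries exactly those hit infinitely often, and $2h+1$ otherwise.

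Suppose that $\ell$ entries are hit infinitely often. Eventually they occupy the first $\ell$ positions, and $h\le\ell$ from then on. The entry at position $\ell$ stays there until it is hit, so $h=\ell$ infinitely often. Hence Eve wins exactly when the largest priority seen infinitely often is even.

For item 3, this parity game has size $2^{O(n\log n)}$ and $O(n)$ priorities.

For item 2, the list update does not refer to names. The priority depends only on which entries $(i,s)$ are among the first $h$, and on how many entries $(i,a)$ of each trace are among them. We may therefore identify positions up to renaming. Each copy has exactly one entry per trace, so we can replace $(i,a)$ by $i$ together with that copy's state and pending output. The list becomes a word of length $O(n)$ over a fixed alphabet. The quotient has $2^{O(n)}$ positions, each with $2^{O(n)}$ moves, and can be built directly from these words.

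A parity game with $N$ positions and at most $\log_2N$ priorities is solvable in time polynomial in $N$ (Calude et al. 2017). By padding, a game with $d$ priorities is solvable in time polynomial in $N+2^d$. With $d=O(n)$, this gives the bounds $2^{O(n)}$ and $2^{O(n\log n)}$. ∎
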